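# Reusing the Normalization Sample Can Undo Alignment: Lower Bounds for Normalized Gradient Descent with Periodic Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) proves that one block of normalized gradient descent, started from a zero readout, improves the feature-target alignment $Q$. The guarantee asks for about $\gamma^{-4}D$ samples, where $D$ counts parameters and $\gamma$ measures the alignment gradient, and it uses fresh samples in each block. We study how far it can be improved. For one block, under the same assumptions, the optimal sample size for failure probability $\delta$ is $\Theta(\gamma^{-2}\log(1/\delta))$.

The fresh samples, however, cannot simply be dropped. We analyze the small-step limit on a fixed sample, for diagonal linear features, a one-coordinate target, and i.i.d. input coordinates with a symmetric, compactly supported density. With $D/2$ labeled examples and $D/2$ normalization pairs, $Q$ rises to $1-o(1)$ and then falls to $o(1)$. With exact labels and $m$ pairs, the terminal alignment tends to $1/\sqrt2$ throughout $\sqrt D\ll m\ll D$, where the estimated normalizer vanishes in finite time. It tends to $\sqrt{1-1/(2\kappa)}$ when $m/D\to\kappa\ge1/2$. For full-matrix features and spherical inputs, the estimated normalizer also degenerates when $m$ is at most a small constant times $D$.

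## 1 Introduction

Kernel-target alignment measures how well a representation suits a task (Cristianini et al., 2001; Cortes et al., 2012). Anonymous (2027), which we call the source paper, shows that gradient descent improves it at every step when the features are normalized and the readout is periodically reset. The finite-sample version, Theorem 3.12 there, estimates the normalizer from $m$ independent pairs of inputs and the loss from $n$ labeled examples. It requires

$$m,n\ge C\gamma^{-4}\big[D\log(C\gamma^{-2/\alpha})+\log(C/\delta)\big],\tag{1}$$

where $\alpha$ is a Hölder exponent. New samples are drawn for each block.

It is natural to ask whether (1) is necessary, and whether one sample could serve for the whole run. One block turns out to need far less than (1). A long run on one sample meets a different obstruction. The normalizer is a denominator, so training rewards features that make its estimate small. The features can therefore overfit the *unlabeled* pairs. We show that this can erase nearly perfect alignment, even when the labels carry no error.

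### 1.1 Related Work: Optimizing Estimated Alignment

**Alignment and its limitations.** Cortes et al. (2012) reduce alignment maximization over nonnegative kernel combinations to a quadratic program, and we use this reduction. Liu & Ruan (2024) show that maximizing a population dependence measure can discard relevant variables. In our example the population maximizer is ideal, and the failure comes from sampling. Atanasov et al. (2022) and Martin et al. (2026) analyze early alignment under ordinary training. We know of no earlier lower bound for the reset algorithm.

**Paired estimators and sample reuse.** The paired normalizer is an incomplete U-statistic. Clémençon et al. (2016) give uniform upper bounds for optimizing such statistics. Kovačević et al. (2026) show that reusing data can help in single-index learning. We compute what reuse costs for the reset algorithm.

**Double descent and nonnegative regression.** Least squares has a variance peak at the interpolation threshold (Hastie et al., 2022), and Umar & Laio (2026) find a corresponding dip in the similarity between trained networks. Overfitting in nonnegative least squares is discussed by Slawski & Hein (2013). Our formula for $m\ge D/2$ follows by reducing the dynamics to the classical variance calculation. The reduction uses sign counting in the manner of Wendel (1962) and Stickney & Watson (1978), and the mirror-descent structure of diagonal networks (Woodworth et al., 2020). The initial rise and the $1/\sqrt2$ law need separate arguments.

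### 1.2 Our contributions

**The optimal sample size for one block.** Under the source paper's assumptions, we replace (1) by $m,n\ge C\gamma^{-2}\log(e/\delta)$. In the worst case, no algorithm can use fewer labeled examples, up to constants.

**Loss of alignment under reuse.** For the diagonal model with a one-coordinate target and exact labels, the small-step trajectory has the following limits as $D\to\infty$.

| Number of pairs | Largest alignment reached | Terminal alignment |
|---|---|---|
| $1\ll m\ll\sqrt D$ | $0$ | $0$ |
| $\sqrt D\ll m\ll D$ | $1$ | $1/\sqrt2$ |
| $m\sim\kappa D$, $0<\kappa<1/2$ | $1$ | at most $\sqrt{1-2\kappa}$ |
| $m\sim\kappa D$, $\kappa\ge1/2$ | $1$ | $\sqrt{1-1/(2\kappa)}$ |

Increasing $m$ from $D^{3/4}$ to $D/2$ thus lowers the terminal alignment from $1/\sqrt2$ to $0$. In the same setting, a plug-in normalizer gives terminal alignment $1$ at every sample size.

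**Degeneration in the full-matrix case.** For spherical inputs, a reduction to ellipsoid fitting shows that $\Theta(D)$ pairs are necessary and sufficient to keep the estimated normalizer away from zero.

## 2 Preliminaries

**Notations.** Unmarked norms are Euclidean for vectors and operator norms for matrices. We write $\mathbf 1$ for the all-ones vector and apply $\exp$ and $\log$ coordinatewise.

Let $y=f^*(x)+\epsilon$, and let $\Phi_\theta$, $\theta\in\mathbb R^D$, be a Hilbert-space-valued feature map. For independent inputs $z,z'$, set

$$\mu_\theta=\mathbb E[y\Phi_\theta(x)],\qquad h_\theta=\mathbb E\langle\Phi_\theta(z),\Phi_\theta(z')\rangle^2,\qquad Q(\theta)=\frac{\|\mu_\theta\|^2}{\sqrt{h_\theta}},\qquad a(\theta)=\tfrac12\nabla Q(\theta).$$

### 2.1 Learning Algorithm

Given $m$ independent input pairs and, independently, $n$ labeled examples, define

$$\widehat h_\theta=\frac1m\sum_{i=1}^m\langle\Phi_\theta(z_i),\Phi_\theta(z_i')\rangle^2,\qquad \widehat L(\theta,\beta)=\frac1n\sum_{i=1}^n\big(y_i-\widehat h_\theta^{-1/4}\langle\Phi_\theta(x_i),\beta\rangle\big)^2.$$

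A block of the source paper's algorithm sets $\beta_0=0$ and performs

$$\beta_{t+1}=\beta_t-\eta_1\nabla_\beta\widehat L(\theta_t,\beta_t),\qquad \theta_{t+1}=\theta_t-\eta_2\nabla_\theta\widehat L(\theta_t,\beta_{t+1}),\qquad 0\le t<T.\tag{2}$$

By *exact labels*, or $n=\infty$, we mean that labeled averages are replaced by expectations while $\widehat h_\theta$ is kept.

### 2.2 The Reset Flow

Put $\widehat\mu_\theta=\frac1n\sum_i y_i\Phi_\theta(x_i)$ and $\widehat Q(\theta)=\|\widehat\mu_\theta\|^2/\widehat h_\theta^{1/2}$. The *reset flow* is the solution $\theta(s)$ of $\dot\theta=\nabla\widehat Q(\theta)$ in $\{\widehat h>0\}$, on its maximal interval $[0,s_*)$. Its terminal alignment is

$$Q_{\rm end}=\limsup_{s\uparrow s_*}Q(\theta(s)).$$

**Lemma 2.1 (Small-step limit).** *Suppose the inputs are bounded and $\Phi_\theta(x)$ is bilinear in $(\theta,x)$. Fix the samples, $T$, and $s_0<s_*$, and reuse the samples in all blocks. As $\eta_1,\eta_2\to0$, the parameter after $i$ blocks is $\theta(iT(T+1)\eta_1\eta_2)+o(1)$, uniformly over $iT(T+1)\eta_1\eta_2\le s_0$.*

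## 3 Sample Requirements of Periodic Resets

### 3.1 One-Block Analysis

**Assumption 3.1.** The hypotheses of Theorem 3.12 of the source paper hold. We use the following parts of them.

All derivatives encountered exist. At the differentiable points $v$ of a bounded convex open set $U\ni\theta_0$, the features and their Jacobians $J_v$ satisfy $\|\Phi_v(x)\|\le R$, $\|J_v(x)\|_{\rm HS}\le M$ and $h_v\ge r^4$. The oscillation

$$\Omega_{v,\tau}(x)=\sup_{\|v'-v\|\le\tau}\big(\|\Phi_{v'}(x)-\Phi_v(x)\|^2+\|J_{v'}(x)-J_v(x)\|_{\rm HS}^2\big)^{1/2},$$

taken over such points $v'$, has $L^2$ norm at most $L\tau^\alpha$ for $\tau\le1$. Also $|f^*|\le R_1$, and the noise is independent, centered and $K_\epsilon$-sub-Gaussian. By Lemma A.1 of the source paper, $a$ is then $\alpha$-Hölder and

$$Q(v')-Q(v)=2\langle a(v),v'-v\rangle+O(\|v'-v\|^{1+\alpha}).\tag{3}$$

**Theorem 3.2 (Optimal sample size for one block).** *Write $\gamma=\min\{1,\|a(\theta_0)\|/2\}$.*

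*(a) Suppose Assumption 3.1 holds and $\gamma>0$, and fix $T$. There are $C=C(R,M,r,R_1,K_\epsilon)$ and $\eta_*>0$, both independent of $m,n,\delta$, with the following property. If $m,n\ge C\gamma^{-2}\log(e/\delta)$ and $0<\eta_1,\eta_2\le\eta_*$, then with probability at least $1-\delta$ every step of the block strictly increases $Q$.*

*(b) For each $\gamma\in(0,1/12]$, there are two problems with this value of $\gamma$ that satisfy Assumption 3.1 with $D=1$ and absolute constants, such that the following holds for every $m$. Any rule mapping the samples to a parameter $\theta$ has $Q(\theta)\le Q(\theta_0)$ with probability at least $\frac14e^{-32n\gamma^2}$ in one of the two problems.*

### 3.2 Many-Block Analysis

We now keep the same samples in every block.

**Assumption 3.3 (Diagonal model).** The coordinates of $x\in\mathbb R^D$ are i.i.d. from a fixed symmetric, compactly supported density with variance one. The features are $\Phi_\theta(x)=(\theta_jx_j)_{j\le D}$, initialized at $\theta_0=\mathbf1$. The target is $f^*(x)=\langle f,x\rangle$ with $\|f\|=1$. The noise is independent, centered and sub-Gaussian with a fixed constant.

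Let $k_j=\theta_j^2$, $\widehat f=\frac1n\sum_i y_ix_i$ and $w_j=\widehat f_j^{\,2}$. Define $A\in\mathbb R^{m\times D}$ by $A_{ij}=z_{ij}z'_{ij}/\sqrt m$. Then

$$Q=\frac{\sum_jf_j^2k_j}{\|k\|},\qquad\widehat Q=\frac{\langle w,k\rangle}{\|Ak\|}.\tag{4}$$

**Theorem 3.4 (Collapse or sparsity).** *Under Assumption 3.3, for all $m\ge1$ and $1\le n\le\infty$, almost surely one of the following occurs.*

1. *The normalizer collapses: $s_*<\infty$ and $\widehat h_{\theta(s)}\to0$, although $h_{\theta(s)}\ge D$ throughout.*
2. *The flow is global, and each of its limit points maximizes $\widehat Q$ and has at most $m$ nonzero coordinates.*

*The probability of collapse is exactly $\mathbb P\{\mathrm{Bin}(D-1,\frac12)\ge m\}$.*

For example, take $f=\mathbf1/\sqrt D$. The initial features maximize $Q$ and represent the target exactly. Yet either the normalizer collapses, or the best linear readout of any limiting feature map has excess risk at least $1-m/D$.

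For the rest of this section $f=e_1$, so that $Q$ starts at $D^{-1/2}$ and has maximum $1$. We let $D\to\infty$ and assume

$$n/(\sqrt D\log^2D)\to\infty\qquad(n=\infty\text{ is allowed}).\tag{5}$$

**Theorem 3.5 (Initial rise).** *Suppose Assumption 3.3 and (5) hold, $f=e_1$, and $m/\sqrt D\to\infty$. For every $\varepsilon>0$, with probability tending to one, $Q$ increases strictly along the reset flow until it exceeds $1-\varepsilon$.*

**Theorem 3.6 (Terminal alignment).** *Suppose Assumption 3.3 holds and $f=e_1$.*

*(a) With exact labels, if $m\to\infty$ and $m/D\to0$, then*

$$Q_{\rm end}^2=\frac12\left(1-\sqrt{\frac{D}{D+m^2}}\right)+o_{\mathbb P}(1),\qquad \sup_sQ(\theta(s))\le(1+o_{\mathbb P}(1))\frac{m}{2\sqrt D}.$$

*(b) If (5) holds and $m/D\to\kappa\in(0,\infty)$, then*

$$Q_{\rm end}^2\le1-\min\{2\kappa,1/(2\kappa)\}+o_{\mathbb P}(1).$$

*(c) With exact labels and $\kappa\ge1/2$, equality holds in (b).*

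**Corollary 3.7 (Failure of monotonicity).** *Suppose Assumption 3.3 holds and $f=e_1$.*

*(a) Let $m=n=\lfloor D/2\rfloor$, and fix $T$ and $\varepsilon>0$. With probability tending to one, for all sufficiently small step sizes, algorithm (2) with reused samples has $Q>1-\varepsilon$ after some block and $Q<\varepsilon$ after a later block.*

*(b) With exact labels, let $m/\sqrt D\to\infty$ and $m/D\to\kappa\in[0,\infty]$. The largest decrease $\sup_{s\le s'}\{Q(\theta(s))-Q(\theta(s'))\}$ tends to zero in probability if and only if $\kappa=\infty$.*

**Why $1/\sqrt2$?** Scale invariance conserves $\sum_jk_j$, so the target weight $k_1=\ell\sqrt D$ must be taken from the other weights. At collapse those weights also cancel the kernel on all $m$ pairs. The proof shows that this changes their sum by about $m(\ell^2-1)/2$, while their norm stays near $\sqrt D$. For $m\gg\sqrt D$, conservation forces $\ell\approx1$. Hence $Q\approx\ell/\sqrt{1+\ell^2}\approx1/\sqrt2$.

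The source paper's experiments on real data use a plug-in normalizer in place of the paired one that it analyzes. In our model this choice changes the outcome.

**Proposition 3.8 (Plug-in normalization).** *Suppose Assumption 3.3 holds, $f=e_1$, and labels are exact. For any $N\ge1$, replace $\widehat h_\theta$ by $\|\frac1N\sum_{i\le N}\Phi_\theta(z_i)\Phi_\theta(z_i)^\top\|_{\rm HS}^2$. Then almost surely the flow is global and $Q(\theta(s))\to1$.*

**Remark 3.9 (Scope).** These results do not contradict the source paper, whose guarantee is local to a block. In the diagonal model, the constants of Assumption 3.1 grow with $D$. We do not claim an $\Omega(D)$ bound for reuse with those constants held fixed. When the normalizer collapses, the flow ends, and we make no claim about discrete iterates beyond that time.

## 4 Special Case: Full-Matrix Features

Let $x$ be uniform on the sphere of radius $\sqrt d$, and let $\Phi_P(x)=Px$ with $P\in\mathbb R^{d\times d}$ and $P_0=I$. Thus $D=d^2$. The source paper treats full matrices with an exactly known normalizer. Here we use its paired estimator.

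**Theorem 4.1 (Full-matrix degeneration).** *Fix any labeled sample with $\widehat f\ne0$. There is an absolute constant $c>0$ such that, if $m\le cD$, then with probability tending to one as $d\to\infty$, the reset flow satisfies*

$$\inf_s\widehat h_{P(s)}=0,\qquad\inf_sh_{P(s)}\ge d.$$

*If $m\ge d(d+1)/2$, then $\inf_s\widehat h_{P(s)}>0$ almost surely.*

The proof uses the ellipsoid fitting theorem of Bandeira et al. (2024). Substituting the sharp threshold of $d^2/4$ points (Misiakiewicz & Wen, 2026; de la Cerda et al., 2026) allows any $c<1/8$.

## 5 Conclusion

One block of the reset algorithm has a dimension-free sample complexity. In the diagonal model, a long run on one sample can gain almost all possible alignment and then lose it by fitting the normalization pairs. For $0<\kappa<1/2$ we have proved only an upper bound on the terminal alignment. Its exact value there, and the corresponding curve for full matrices, remain open.

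## A Proofs

### A.1 Proofs of Lemma 2.1 and Theorem 3.2

Let $\bar\mu=h^{-1/4}\mu$ and $\widetilde\mu=\widehat h^{-1/4}\widehat\mu$. Then $a=(\partial\bar\mu)^\top\bar\mu$ and $\widehat Q=\|\widetilde\mu\|^2$. Wherever the empirically normalized features, their Jacobians, and the average of $|y_i|$ are bounded, (2) reads

$$\beta_{t+1}=\beta_t+2\eta_1\widetilde\mu_{\theta_t}+O(\eta_1\|\beta_t\|),\qquad \theta_{t+1}=\theta_t+2\eta_2(\partial\widetilde\mu_{\theta_t})^\top\beta_{t+1}+O(\eta_2\|\beta_{t+1}\|^2).$$

Induction gives $\|\beta_t\|=O_T(\eta_1)$ and

$$\theta_{t+1}-\theta_t=4\eta_1\eta_2\Big[(\partial\widetilde\mu_{\theta_t})^\top\sum_{i=0}^t\widetilde\mu_{\theta_i}+O_T(\eta_1)\Big].\tag{6}$$

*Proof of Lemma 2.1.* The map $\widetilde\mu$ is smooth on a compact neighborhood of $\theta([0,s_0])$. Summing (6), one block moves $\theta$ by $T(T+1)\eta_1\eta_2[\nabla\widehat Q(\theta)+O_T(\eta_1)]$. This is a consistent Euler scheme, and Grönwall's inequality gives the claim. □

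*Proof of Theorem 3.2(a).* Let $\varepsilon=c\gamma$, with $c$ small in terms of $R,M,r,R_1,K_\epsilon$. Choose $\tau\le1$ such that $L\tau^\alpha\le\varepsilon$ and the $\tau$-ball around $\theta_0$ lies in $U$. Write $\Omega=\Omega_{\theta_0,\tau}$, which is at most $2(R+M)$, and put

$$H_v=\langle\Phi_v(z),\Phi_v(z')\rangle^2,\qquad X_v=(H_v,\nabla_vH_v),\qquad Y_v=y\,(\Phi_v(x),J_v(x)).$$

On the ball, the product rule gives

$$\|X_v-X_{\theta_0}\|\le C(\Omega(z)+\Omega(z')),\qquad\|Y_v-Y_{\theta_0}\|\le|y|\Omega(x).$$

Both right sides have expectation at most $C\varepsilon$.

Apply the Hilbert-space Bernstein inequality to the five variables $X_{\theta_0}$, $Y_{\theta_0}$, $\Omega(z)+\Omega(z')$, $|y|\Omega(x)$ and $|y|$. With probability at least $1-\delta$, all five averages are within $\varepsilon$ of their means. Then, throughout the ball, $(\widehat h_v,\nabla\widehat h_v,\widehat\mu_v,\partial\widehat\mu_v)$ is within $C\varepsilon$ of its population value at $\theta_0$. In particular $\widehat h_v\ge r^4/2$. Hence $(\widetilde\mu_v,\partial\widetilde\mu_v)$ is within $C\varepsilon$ of $(\bar\mu_{\theta_0},\partial\bar\mu_{\theta_0})$.

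For small step sizes, (6) keeps the iterates in the ball and yields

$$\theta_{t+1}-\theta_t=4(t+1)\eta_1\eta_2\,[a(\theta_0)+E_t],\qquad\|E_t\|\le C\varepsilon+O_T(\eta_1)\le\|a(\theta_0)\|/2.$$

By (3) and Hölder continuity of $a$, the increment of $Q$ is at least $4\eta_1\eta_2\|a(\theta_0)\|^2-O_T((\eta_1\eta_2)^{1+\alpha})$. This is positive for small step sizes. □

*Proof of Theorem 3.2(b).* Let $x$ be uniform on $\{1,2\}$, with standard Gaussian noise, $|\theta|<1$, $U=(-\frac12,\frac12)$ and $\theta_0=0$. For $g=\pm4\sqrt2\gamma$, set

$$\Phi_\theta(1)=\sqrt{1+\theta}\,e_1,\quad\Phi_\theta(2)=\sqrt{1-\theta}\,e_2,\quad f^*(1)=\sqrt{1+g},\quad f^*(2)=\sqrt{1-g}.$$

Then $Q(\theta)=(1+g\theta)/\sqrt{2+2\theta^2}$ and $|a(0)|=2\gamma$. An improvement requires $g\theta>0$, so it identifies the sign of $g$.

The pairs have the same law in both problems. The labeled samples have Kullback–Leibler divergence

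$$\tfrac n2\big(\sqrt{1+g}-\sqrt{1-g}\big)^2\le ng^2=32n\gamma^2.$$

By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-32n\gamma^2}$. □

### A.2 Standard Facts

The entries of $\sqrt mA$ are i.i.d., bounded and symmetric, with a density and variance one. Write $A_j$ for the columns, and split $A=[A_1,B]$ and $k=(\lambda,k_{\rm b})$. For $f=e_1$ we have $Q=\lambda/\|k\|$. We use four known facts about matrices with this entry law.

**(F1)** For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ matrix lie within $C\sqrt{N_2}$ of $\sqrt{N_1}$, with probability at least $1-2e^{-N_2}$ (Vershynin, 2018, Theorem 4.6.1).

**(F2)** The convex hull of $N$ columns in $\mathbb R^m$ contains $0$ with probability $\mathbb P\{\mathrm{Bin}(N-1,\frac12)\ge m\}$ (Wendel, 1962). Almost surely any $m$ or fewer columns are independent, so in that event $0$ is an interior point.

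**(F3)** For $m\le N$, with probability tending to one as $m\to\infty$, every $\omega$ in the kernel of an $m\times N$ matrix satisfies $\|\omega\|\le C\sqrt{\log(eN/m)/m}\,\|\omega\|_1$ (Mendelson et al., 2007).

**(F4)** Let $\sqrt mZ$ be $m\times N$ with $N/m\to c\in(0,\infty)$. The spectral law of $ZZ^\top$ converges to a Marchenko–Pastur law $\nu$ with

$$\int_{t>0}t^{-1}\,d\nu(t)=\frac{\bar c}{1-\bar c},\qquad\bar c=\min\{c,1/c\},$$

which is infinite at $c=1$. For $c<1$, the least singular value of $Z$ tends to $1-\sqrt c$ (Bai & Silverstein, 2010).

### A.3 Proofs of Theorem 3.4 and Proposition 3.8

By (4) and $k_j=\theta_j^2$, the reset flow is

$$\frac{d}{ds}\log k_j=\frac4{\|Ak\|}\left(w_j-\widehat Q\,\frac{\langle A_j,Ak\rangle}{\|Ak\|}\right).\tag{7}$$

Thus $k_j>0$ and $\sum_jk_j=D$ at all times. It follows that $h=\|k\|^2\ge D$.

**Lemma A.1.** *Let $A$ be any matrix with $A\mathbf1\ne0$, and let $w\ge0$ be nonzero. If some $k^*\ge0$ satisfies $Ak^*=0$ and $\langle w,k^*\rangle>0$, then $s_*<\infty$, $\widehat Q\to\infty$ and $Ak\to0$. Otherwise $s_*=\infty$, $\|Ak\|$ stays bounded away from zero, and every limit point maximizes $\widehat Q$.*

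*Proof.* For $k^*\ge0$, the function $\langle k^*,\log k\rangle$ is bounded above, and

$$\frac d{ds}\langle k^*,\log k\rangle\ge\frac4{\|Ak\|}\big(\langle w,k^*\rangle-\widehat Q\,\|Ak^*\|\big),\tag{8}$$

with equality when $Ak^*=0$.

We first show that a limit point $k^*$ with $Ak^*=0$ has $\langle w,k^*\rangle>0$. Otherwise (8) gives $\langle k^*,\log k(s)\rangle\equiv0$, and hence $\sum_jk_j^*\log k_j^*=0$. Since $\sum_jk_j^*=D$, strict convexity forces $k^*=\mathbf1$. This contradicts $A\mathbf1\ne0$.

In the first case of the lemma, the right side of (8) is at least a positive constant, so $s_*<\infty$. By maximality, some limit point lies in $\ker A$. Its numerator is positive, so the nondecreasing function $\widehat Q$ tends to infinity. As $\langle w,k\rangle$ is bounded, $Ak\to0$.

In the second case no limit point lies in $\ker A$, so the flow is global. If some $k^*$ had $\widehat Q(k^*)>\lim_s\widehat Q(k(s))$, then (8) would make $\langle k^*,\log k\rangle$ grow linearly, which is impossible. □

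*Proof of Theorem 3.4.* Almost surely $w\ne0$ and $A\mathbf1\ne0$. By (F2), $\ker A$ contains a nonzero nonnegative vector with the stated probability, and it then contains a strictly positive one. Lemma A.1 gives the dichotomy.

At a maximizer with support $S$, stationarity puts the nonzero vector $w_S$ in the row space of $A_S$. Since $w$ is independent of $A$, this has probability zero for each $S$ with $|S|>m$. □

*Proof of Proposition 3.8.* Let $\widehat C=\frac1N\sum_iz_iz_i^\top$. The normalizer is $\sum_{j,l}k_jk_l\widehat C_{jl}^2$, which has the form $\|\widetilde Ak\|^2$ by the Schur product theorem. Almost surely all $\widehat C_{jj}>0$. The normalizer is therefore positive for nonzero $k\ge0$. It is also at least $\lambda^2\widehat C_{11}^2$, with equality only if $k_{\rm b}=0$. Lemma A.1 gives $k\to De_1$. □

### A.4 Proof of Theorem 3.5

Rescale time so that $w_1=1$, and let $\bar w=\max_{j\ge2}w_j$. Sub-Gaussian concentration gives $\bar w=O_{\mathbb P}(\log D/n)$. Put $b=B\mathbf1$. By (5), (F1) and Chebyshev's inequality, on an event of probability tending to one,

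$$\bar w\log D=o(D^{-1/2}),\qquad\|B\|=o(D^{1/4}),\qquad\|A_1\|=1+o(1),$$

$$\|b\|^2=(1+o(1))D,\qquad\langle A_1,b\rangle=o(\sqrt D).$$

Let $\xi=Ak$ and $W=\sum_{j\ge2}w_jk_j\le\bar wD$. Multiplying (7) by the positive factor $\|\xi\|^2/(4\widehat Q)$ changes only the clock, and gives

$$(\log k_j)'=\frac{w_j\|\xi\|^2}{\lambda+W}-\langle A_j,\xi\rangle.\tag{9}$$

Let $u$ be the time integral of $\xi$. Then

$$\log k_j=w_j\big(\log\lambda+\langle A_1,u\rangle\big)-\langle A_j,u\rangle.$$

The expression in parentheses is nonnegative, being the integral of $\|\xi\|^2/(\lambda+W)$. Fix $\Lambda\ge1$, and stop when $\lambda=\Lambda\sqrt D$ or $\|u\|=4\Lambda\sqrt{\Lambda^2+2}$.

**The other weights move little.** The columns of $A$ have bounded norm. Before stopping, we therefore have $\|\log k_{\rm b}\|_\infty=O(1)$ and $\|\log k_{\rm b}\|=o(D^{1/4})$. Hence $\|k_{\rm b}-\mathbf1\|=o(D^{1/4})$ and $\xi=\lambda A_1+b+o(\sqrt D)$. It follows that

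$$\|\xi\|^2=\lambda^2+D+o(D),\qquad(\lambda+W)\langle A_1,\xi\rangle=\lambda^2+o(D).$$

Substituting into (9),

$$(\log\lambda)'=\frac{(1+o(1))D}{\lambda+W}\ge\frac{\sqrt D}{2\Lambda}.\tag{10}$$

**The target weight reaches $\Lambda\sqrt D$.** The flow cannot end before stopping, because $\|\xi\|^2\ge D/2$. By (10), $(\lambda+\bar wD\log\lambda)'\ge D/2$. Stopping therefore occurs within time $3\Lambda/\sqrt D$. During this time $\|u\|\le3\Lambda\sqrt{\Lambda^2+2}$, so the stop is caused by $\lambda=\Lambda\sqrt D$. At that point $Q=\Lambda/\sqrt{1+\Lambda^2}+o(1)$.

**The increase is strict.** By (9) and Cauchy–Schwarz,

$$(\log\|k_{\rm b}\|)'=\frac{\sum_{j\ge2}k_j^2(\log k_j)'}{\|k_{\rm b}\|^2}\le\frac{\bar w\|\xi\|^2}{\lambda+W}+O\!\left(\frac{\|B\|\|\xi\|}{\sqrt D}\right).$$

By (10), the right side is $o((\log\lambda)')$. Thus $\lambda/\|k_{\rm b}\|$ increases strictly, and so does $Q$. Taking $\Lambda$ large proves the theorem. □

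### A.5 Proof of Theorem 3.6(a)

All $O(\cdot)$ and $o(\cdot)$ terms in this subsection are in probability.

**The terminal equations.** With exact labels $w=e_1$. Hence (7) gives $k_{\rm b}=e^{-B^\top u}$ for some $u=u(s)\in\mathbb R^m$. Define

$$F(u)=\sum_{j\ge2}e^{-\langle A_j,u\rangle}.$$

Along the flow,

$$\lambda+F(u)=D,\qquad Ak=\lambda A_1-\nabla F(u).\tag{11}$$

By (F2), with probability tending to one, $0$ is interior to the convex hull of the columns of $B$. On this event the normalizer collapses. Moreover, $F$ has positive definite Hessian and grows exponentially in every direction. Each $\lambda$ therefore determines a unique $u_\lambda$ with $\nabla F(u_\lambda)=\lambda A_1$, and for $\lambda\ge0$,

$$\frac d{d\lambda}F(u_\lambda)=\lambda A_1^\top(\nabla^2F(u_\lambda))^{-1}A_1\ge0.$$

By (11), $u(s)$ is bounded, and the flow converges to the unique solution $\lambda\ge0$ of $\lambda+F(u_\lambda)=D$.

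We shall prove that, uniformly for $\lambda=\ell\sqrt D$ with $0\le\ell\le2$,

$$F(u_\lambda)=D+\tfrac m2(\ell^2-1)+o(m),\qquad\|e^{-B^\top u_\lambda}\|=(1+o(1))\sqrt D.\tag{12}$$

**A linearized solution.** Put $\varepsilon=\sqrt{m/D}$. By (F1), $G=BB^\top=\varepsilon^{-2}(I+o(1))$ in operator norm. Let $\Pi=B^\top G^{-1}B$ be the projection onto the row space of $B$, and set

$$p=\Pi\mathbf1,\qquad q=\sqrt D\,B^\top G^{-1}A_1,\qquad\bar\zeta=p+\ell q.$$

Then $B(\mathbf1-\bar\zeta)=-\lambda A_1$ and $\|q\|^2=DA_1^\top G^{-1}A_1=m+o(m)$.

Multiplying the columns of $B$ by independent random signs $\sigma$ preserves its law and leaves $G$ unchanged. It replaces $p$ by $\mathrm{diag}(\sigma)\Pi\sigma$. The variable $\sigma^\top\Pi\sigma$ has mean $m$ and variance at most $2m$, so $\|p\|^2=m+o(m)$.

On the sign-invariant event $G\succeq\frac12\varepsilon^{-2}I$, we have $\Pi_{jj}\le C\varepsilon^2$ and $\|G^{-1}A_j\|\le C\varepsilon^2$. Apply Hoeffding's inequality to $\sigma$ and to $A_1$, respectively. It shows that $p_j$ and $q_j$ are sub-Gaussian with constant $C\varepsilon$ on this event. With $\tau_j=|p_j|+2|q_j|$, Markov's inequality gives

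$$\sum_j\tau_j^ie^{2\tau_j}=O(D\varepsilon^i),\qquad i=2,3,4.$$

Taylor's theorem now shows that $g=e^{-\bar\zeta}-\mathbf1+\bar\zeta$ satisfies, uniformly in $\ell$,

$$\|g\|_1=O(m),\qquad\|g\|=O(\varepsilon\sqrt m),\qquad\sum_jg_j=\tfrac12\|\bar\zeta\|^2+o(m).\tag{13}$$

Since $\langle\mathbf1,\bar\zeta\rangle=\langle p,\bar\zeta\rangle$, we obtain

$$\sum_je^{-\bar\zeta_j}=D+\tfrac12\big(\ell^2\|q\|^2-\|p\|^2\big)+o(m)=D+\tfrac m2(\ell^2-1)+o(m).\tag{14}$$

**Comparison with the true solution.** Let

$$\zeta=B^\top u_\lambda,\qquad\chi=\zeta-\bar\zeta,\qquad\omega=e^{-\zeta}-(\mathbf1-\bar\zeta).$$

Then $\chi$ lies in the row space of $B$, and $\omega\in\ker B$. Their orthogonality gives

$$\Delta:=\langle\chi,e^{-\bar\zeta}-e^{-\zeta}\rangle=\langle\chi,g\rangle.\tag{15}$$

To bound $\Delta$ below, we show that vectors in the row space are spread out. For unit $v$, a fourth-moment bound gives $\mathbb E|\langle\sqrt mA_j,v\rangle|\ge c$. Symmetrization and contraction give

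$$\mathbb E\sup_{\|v\|=1}\Big|\sum_{j\ge2}\big(|\langle\sqrt mA_j,v\rangle|-\mathbb E|\langle\sqrt mA_j,v\rangle|\big)\Big|\le4\sqrt{Dm}=o(D).$$

With (F1), this yields $\|\chi\|_1\ge c\sqrt D\|\chi\|$ for all $\chi$ in the row space. By Cauchy–Schwarz, at least $c^2D/4$ coordinates then satisfy $|\chi_j|\ge c\|\chi\|/(2\sqrt D)$. At most $\|\bar\zeta\|^2=o(D)$ of them have $|\bar\zeta_j|>1$.

Each summand of $\Delta$ is $e^{-\bar\zeta_j}\chi_j(1-e^{-\chi_j})$, and $t(1-e^{-t})\ge\frac12\min\{t^2,|t|\}$ for all real $t$. Therefore

$$\Delta\ge c'\min\{\|\chi\|^2,\sqrt D\|\chi\|\}.$$

Since $\|g\|=o(\sqrt D)$, equations (13) and (15) imply

$$\|\chi\|=O(\varepsilon\sqrt m),\qquad\Delta=O(\varepsilon^2m).$$

**Proof of (12).** By convexity, $F(u_\lambda)-\sum_je^{-\bar\zeta_j}$ lies between $-\langle e^{-\zeta},\chi\rangle-\Delta$ and $-\langle e^{-\zeta},\chi\rangle$. Moreover,

$$\langle e^{-\zeta},\chi\rangle=\langle\mathbf1-\bar\zeta,\chi\rangle=-\ell\langle q,\chi\rangle=O(\varepsilon m).$$

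Together with (14), this proves the first half of (12).

For the second half, use $(e^s-e^t)^2\le(s-t)(e^s-e^t)(e^s+e^t)$ and Cauchy–Schwarz to get

$$\|e^{-\zeta}-e^{-\bar\zeta}\|_1^2\le\Delta\sum_j(e^{-\zeta_j}+e^{-\bar\zeta_j})=O(m^2).$$

Thus $\|\omega\|_1=O(m)$, and (F3) gives $\|\omega\|=O(\sqrt{m\log(eD/m)})=o(\sqrt D)$. Since $e^{-\zeta}=\mathbf1-\bar\zeta+\omega$ and $\|\bar\zeta\|=O(\sqrt m)$, the second half follows.

**Conclusion.** By (12), $\lambda+F(u_\lambda)>D$ at $\ell=2$. The terminal point therefore has $\ell<2$, and

$$\ell^2+2(\sqrt D/m)\,\ell=1+o(1).$$

Let $\ell_0=(\sqrt{D+m^2}-\sqrt D)/m$ be the positive root without the error term. Then $(\ell-\ell_0)(\ell+\ell_0+2\sqrt D/m)=o(1)$, and the second factor is at least one. Hence

$$Q_{\rm end}^2=\frac{\ell_0^2}{1+\ell_0^2}+o(1)=\frac12\left(1-\sqrt{\frac D{D+m^2}}\right)+o(1).$$

Finally, $u_0$ minimizes $F$. By (11) and (12), $\lambda(s)\le D-F(u_0)=m/2+o(m)$ at all times. Since $\|k\|\ge\sqrt D$, the bound on $\sup_sQ$ follows. □

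### A.6 Proofs of Theorem 3.6(b), (c) and Corollary 3.7

For $\rho\ge0$, define

$$V(\rho)=\min_{x\ge0}\ \|A_1+Bx\|^2+\rho\|x\|^2.\tag{16}$$

**Lemma A.2.** *Let $m/D\to\kappa\in(0,\infty)$, and let $\nu$ be the law in (F4) with $c=1/(2\kappa)$. For each $\rho>0$,*

$$V(\rho)\to v(\rho):=\int\frac\rho{\rho+t}\,d\nu(t)$$

*in probability. If $\kappa>1/2$, then with probability tending to one $V(0)>0$ and its minimizer $x^*$ is unique. Moreover, $\|x^*\|^2\to c/(1-c)$ in probability.*

*Proof.* For $S\subseteq\{2,\dots,D\}$, let $x^S$ minimize the objective of (16) over $\mathbb R^S$, with no sign constraint. Put $\xi^S=A_1+B_Sx^S$. When $\rho=0$, consider only sets with $|S|<m$.

Given $B$, the quantities $x_j^S$ for $j\in S$ and $\langle A_j,\xi^S\rangle$ for $j\notin S$ are nonzero linear functionals of $A_1$. They are therefore almost surely nonzero. Let $\sigma^S$ be their sign vector.

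For the matrix $B\,\mathrm{diag}(\sigma^S)$, the vector $|x^S|$ satisfies the optimality conditions of (16) with strict complementarity. It is the unique minimizer. For $\rho>0$ this follows from strict convexity. For $\rho=0$, all minimizers share one residual, so they are supported in $S$, where the columns are independent.

Thus $S\mapsto\sigma^S$ is injective. For $\rho>0$ it is bijective, by counting. Random column signs preserve the law of $B$, so $V(\rho)$ has the law of

$$\rho A_1^\top(\rho I+B_SB_S^\top)^{-1}A_1,$$

where $S$ is a uniformly random subset independent of $A$. Given $B$ and $S$, this quadratic form has mean $\frac\rho m\mathrm{tr}(\rho I+B_SB_S^\top)^{-1}$ and variance $O(1/m)$. Since $|S|/m\to c$, (F4) gives the first claim.

If $\kappa>1/2$, then $|S|<m$ with probability tending to one. The injection for $\rho=0$ therefore covers all but a vanishing fraction of sign vectors. For these, the residual is nonzero and

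$$\|x^S\|^2=A_1^\top B_S(B_S^\top B_S)^{-2}B_S^\top A_1.$$

By (F4), its conditional mean $\frac1m\mathrm{tr}(B_S^\top B_S)^{-1}$ tends to $c/(1-c)$, and its conditional variance is $O_{\mathbb P}(1/m)$. □

*Proof of Theorem 3.6(b).* Normalize $w_1=1$ as in Section A.4, so that $\sqrt D\,\bar w=o_{\mathbb P}(1)$. Since $w\ge e_1$, both cases of Lemma A.1 give $\lim_{s\uparrow s_*}\widehat Q^{-2}\le V(0)$.

Along the flow, $x=k_{\rm b}/\lambda$ satisfies

$$\|x\|^2=Q^{-2}-1,\qquad\|A_1+Bx\|=\frac{\langle w,k\rangle}{\lambda\widehat Q}\le\frac{1+\sqrt D\,\bar w/Q}{\widehat Q}.$$

Fix $q_0>0$. On the event $Q_{\rm end}\ge q_0$, substituting $x$ into (16) and passing to the limit gives

$$V(\rho)\le V(0)\big(1+\sqrt D\,\bar w/q_0\big)^2+\rho(q_0^{-2}-1).$$

Since $V(0)\le V(\rho')$ for every $\rho'>0$, Lemma A.2 gives $V(0)\le\nu(\{0\})+o_{\mathbb P}(1)$. If $\mathbb P(Q_{\rm end}\ge q_0)$ does not tend to zero, then for every $\rho>0$,

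$$q_0^{-2}-1\ge\frac{v(\rho)-\nu(\{0\})}\rho=\int_{t>0}\frac{d\nu(t)}{\rho+t}.$$

Letting $\rho\downarrow0$ and using (F4) yields $q_0^2\le1-\bar c$, as claimed. □

*Proof of Theorem 3.6(c).* The case $\kappa=1/2$ follows from (b). For $\kappa>1/2$, Lemmas A.1 and A.2 show that, with probability tending to one, $k$ converges to a multiple of $(1,x^*)$. Hence $Q_{\rm end}^2=(1+\|x^*\|^2)^{-1}\to1-c$. □

*Proof of Corollary 3.7.* For (a), Theorems 3.5 and 3.6(b) give times $s_1<s_2<s_*$ with $Q(\theta(s_1))>1-\varepsilon$ and $Q(\theta(s_2))<\varepsilon$. Lemma 2.1 transfers both strict inequalities to the iterates.

For (b), if $\kappa<\infty$, Theorems 3.5 and 3.6 give a decrease bounded below by a positive constant. If $\kappa=\infty$, then (F1) makes all singular values of $A$ equal to $1+o_{\mathbb P}(1)$. Thus $\sup_k|\widehat Q-Q|=o_{\mathbb P}(1)$, and $\widehat Q$ is nondecreasing along the flow. □

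### A.7 Proof of Theorem 4.1

Let $K=P^\top P$ and $\mathcal AK=m^{-1/2}(z_i^\top Kz_i')_{i\le m}$, with $\mathcal A$ acting on symmetric matrices. The flow is $\dot P=2PG$, where

$$G=\frac{\widehat f\widehat f^\top}{\|\mathcal AK\|}-\widehat Q\,\frac{\mathcal A^*\mathcal AK}{\|\mathcal AK\|^2}.$$

It conserves $\mathrm{tr}K=d$, so $h=\|K\|_{\rm HS}^2\ge d$. The symmetrized products $zz'^\top+z'z^\top$ span the symmetric matrices. Hence $\mathcal A$ is almost surely injective when $m\ge d(d+1)/2$, which proves the last claim.

**A kernel that vanishes on the pairs.** Rescale the inputs by independent radii to make them standard Gaussian. This leaves $\ker\mathcal A$ unchanged. The $2m$ vectors $(z_i\pm z_i')/\sqrt2$ are then independent standard Gaussians.

By Bandeira et al. (2024, Theorem 1.2), if $2m$ is at most a small constant times $d^2$, then with probability tending to one some $K^*\succeq0$ has quadratic form equal to one on all these vectors. Subtracting the two equations for each pair gives $\mathcal AK^*=0$.

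On this event, the common null space of all positive semidefinite elements of $\ker\mathcal A$ is a proper subspace. Its law is rotation invariant, so almost surely it does not contain $\widehat f$. We may thus choose $K^*\succeq0$ in $\ker\mathcal A$ with $\widehat f^\top K^*\widehat f>0$.

**The normalizer cannot stay away from zero.** Suppose $\inf_s\widehat h>0$. The trajectory then stays in a compact set on which $\widehat Q$ is analytic. By Łojasiewicz's convergence theorem for analytic gradient flows, it converges, so $G(s)\to G_\infty$. Since $\langle G_\infty,K^*\rangle>0$, the matrix $G_\infty$ has positive eigenvalues. Let $g$ be the least of them.

The rows of $P$ solve $\dot v=2G(s)v$, and they span all solutions because $P(0)=I$. Hence every solution is bounded.

Now split $v=v_++v_-$ along the positive and nonpositive eigenspaces of $G_\infty$, and put $\psi=\|v_+\|^2-\|v_-\|^2$. Once $\|G(s)-G_\infty\|\le g/4$, any solution with $\psi>0$ satisfies

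$$\dot\psi\ge4g\|v_+\|^2-g\|v\|^2\ge2g\psi.$$

A solution started in the positive eigenspace at a sufficiently late time is therefore unbounded. This contradiction shows that $\inf_s\widehat h=0$. □
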